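# Short Proofs for Coloring 3-Colorable Graphs and for Independent Sets in 3-Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chlamtac (FOCS 2007) used the Lasserre hierarchy to obtain two approximation guarantees, and we give a short proof of each. The first concerns an $n$-vertex 3-uniform hypergraph whose third-level Lasserre relaxation has value at least $(\frac12-\frac1{200})n$. We find an independent set of size $\Omega(n^{1/45})$ in it by a deterministic greedy rounding. The second is that 3-colorable graphs can be colored with $O(n^{0.2072})$ colors in randomized polynomial time. We show that repeatedly removing the local maxima of a Gaussian projection of the basic SDP solution uses $O(n^{1/5}\log^3 n)$ colors with high probability. This rounding step and the exponent $1/5$ appear in recent work of Deguchi, Kawarabayashi, Yoneda and Yoneda. Our contribution is an analysis that replaces their iterated lifting of Gaussian covers by one estimate about a single vertex and a union bound. The only non-elementary tool in the analysis is Ehrhard's inequality for convex sets.

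## 1 Introduction

Since the work of Goemans and Williamson [12], many approximation algorithms have been obtained by solving a semidefinite program (SDP) and rounding its solution with a random projection. The Lasserre hierarchy [17] strengthens such programs systematically. Chlamtac [7] showed that its third level gives improved guarantees for two problems: finding independent sets in 3-uniform hypergraphs, and coloring 3-colorable graphs. We reprove both guarantees, with better exponents and without any of the lemmas of [7].

In the first problem, we are given a 3-uniform hypergraph on $n$ vertices that has an independent set of size $\gamma n$. Krivelevich, Nathaniel and Sudakov [16] find an independent set of polynomial size when $\gamma>\frac12$. Chlamtac [7, Theorem 9] finds one of size $\Omega(n^\varepsilon)$, for a fixed $\varepsilon>0$, whenever the third-level relaxation has value at least $(\frac12-\varepsilon)n$. Chlamtac and Singh [8] later handled every fixed $\gamma>0$ using level $\Theta(1/\gamma^2)$, a result that we do not recover. We prove the third-level theorem with $\varepsilon=\frac1{200}$, using one identity and two greedy procedures.

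For the second problem, Wigderson [21] and Blum [4] gave combinatorial algorithms, and Karger, Motwani and Sudan [13] introduced the SDP approach. Blum and Karger [5] combined the two. Arora, Chlamtac and Charikar [2] improved the SDP side by analyzing *Gaussian covers*, which are sets of vectors whose largest random projection is likely to be large. Chlamtac's bound of $O(n^{0.2072})$ colors [7, Theorem 17] combines covers, a pruning lemma, the Lasserre constraints and Blum's algorithm. Later improvements use more involved combinatorial algorithms [14, 15], or compose covers along longer walks [1, 3, 18, 19].

The closest work to ours is by Deguchi, Kawarabayashi, Yoneda and Yoneda [9], who reach $O(n^{0.1537})$ colors. We do not match that bound. As a first step, they show that the basic SDP alone yields an independent set of size $n^{1-\tau/(2+3\tau)-o(1)}$ when the maximum degree is at most $n^\tau$, for $\frac13<\tau\le1$ [9, Theorem 3]. The case $\tau=1$ already implies Chlamtac's bound. Their proof takes about sixteen pages. It fixes a root, builds a cover in its neighborhood, and repeatedly lifts the cover through a sequence of vertex sets computed by sampling.

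We obtain the same exponent, with a polylogarithmic loss, in three short lemmas. Several ideas come from [9]:

- selecting local maxima;
- passing to the vertices that are rarely selected;
- using Ehrhard's inequality with the degree bound to show that such a vertex has a neighbor of larger absolute projection.

Ehrhard's inequality is also used in [18, 19], and our way of applying it resembles the tangent-line argument of Paouris and Valettas [20].

What we add is the following. For a rarely selected vertex, the largest projection among its neighbors stochastically dominates a *single normal variable*. A one-line identity for the variance of this variable shows that the step to a neighbor fails with probability less than $1/n$. Hence one Gaussian vector works for all vertices at once. No root, covers, composition lemma or combinatorial algorithm for large degrees is needed, and the algorithm estimates no probabilities.

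Section 2 defines the relaxations and states the Gaussian facts we use. Sections 3 and 4 treat hypergraphs and coloring, respectively, and can be read independently.

## 2 SDP relaxations and preliminaries

As in [7], we treat SDP solutions and Gaussian samples as exact.

### 2.1 The Lasserre relaxation for 3-uniform hypergraphs

Let $H=(V,E)$ be a 3-uniform hypergraph. The program MAX-IS$_3(H)$ has a vector $v_I$ for each $I\subseteq V$ with $|I|\le3$. It maximizes $\sum_i\|v_i\|^2$ subject to

$$\|v_\emptyset\|^2=1,\qquad v_I\cdot v_J\text{ depends only on }I\cup J,\qquad v_e=0\ \text{ for all }e\in E.$$

An independent set with indicator $x$ gives the solution $v_I=\prod_{i\in I}x_i$, whose value is the size of the set.

Given any solution, define a linear functional on polynomials of degree at most six, reduced modulo $x_i^2=x_i$, by $\tilde{\mathbb E}\big[\prod_{i\in I\cup J}x_i\big]=v_I\cdot v_J$. Put $y_i=2x_i-1$, so that $y_i^2=1$. The vectors representing $y_i$ and $y_iy_j$ are

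$$w_i=2v_i-v_\emptyset,\qquad w_{ij}=4v_{ij}-2v_i-2v_j+v_\emptyset .$$

By linearity, these are unit vectors with $w_i\cdot w_j=\tilde{\mathbb E}[y_iy_j]$ and $w_{ij}\cdot w_k=\tilde{\mathbb E}[y_iy_jy_k]$. We also write

$$\theta_i=\tilde{\mathbb E}[y_i]=w_i\cdot v_\emptyset=2\|v_i\|^2-1\le 1 .$$

For a hyperedge $e=\{i,j,k\}$ we have $\tilde{\mathbb E}[(1+y_i)(1+y_j)(1+y_k)]=8\,v_\emptyset\cdot v_e=0$. Expanding the product gives

$$\tfrac12\|w_{ij}+w_k\|^2+(w_i\cdot w_j+w_j\cdot w_k+w_k\cdot w_i)=-(\theta_i+\theta_j+\theta_k).\tag{1}$$

### 2.2 The relaxation for 3-coloring

A *strict vector 3-coloring* of a graph $G=(V,E)$ is a family of unit vectors $\{u_i\}_{i\in V}$ such that

$$u_i\cdot u_j=-\tfrac12\qquad\text{for all }\{i,j\}\in E.\tag{2}$$

A 3-colorable graph has one: represent the colors by three unit vectors in the plane at angles of $120^\circ$. Such a family can therefore be found in polynomial time by semidefinite programming [13].

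### 2.3 Gaussian vectors

Throughout, $\zeta$ is a standard Gaussian vector. Its projections onto orthogonal subspaces are independent. Let $\Phi$ be the standard normal distribution function, and let $N=1-\Phi$. We use the standard estimates

$$\frac{e^{-s^2/2}}{\sqrt{2\pi}\,(1+s)}\le N(s)\le e^{-s^2/2}\qquad(s\ge0).\tag{3}$$

A random variable $X$ *dominates* $Y$ if $\Pr[X\le z]\le\Pr[Y\le z]$ for all $z$. In that case $\mathbb E\,e^{\lambda X}\ge\mathbb E\,e^{\lambda Y}$ for all $\lambda>0$. Domination is preserved when an independent variable is added to both sides.

**Theorem 1 (Ehrhard [10]).** *Let $A,B\subseteq\mathbb R^d$ be convex sets whose standard Gaussian measures lie in $(0,1)$, and let $0\le\lambda\le1$. Then*

$$\Phi^{-1}\big(\Pr[\zeta\in\lambda A+(1-\lambda)B]\big)\ge\lambda\,\Phi^{-1}\big(\Pr[\zeta\in A]\big)+(1-\lambda)\,\Phi^{-1}\big(\Pr[\zeta\in B]\big).$$

We need only the following well-known consequence.

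**Corollary 2.** *Let $X$ be a finite nonempty set of nonzero vectors, and let $F(z)=\Pr[\max_{x\in X}\zeta\cdot x\le z]$. Then the set $\{(z,q)\in\mathbb R^2:\Phi(q)\le F(z)\}$ is convex.*

*Proof.* The sets $K_z=\{g:\max_{x\in X}g\cdot x\le z\}$ are convex and have measure $F(z)<1$. They satisfy $\lambda K_z+(1-\lambda)K_{z'}\subseteq K_{\lambda z+(1-\lambda)z'}$. By Theorem 1, $\Phi^{-1}\circ F$ is concave on the interval where $F>0$. The set in question is the region below its graph. □

## 3 Finding large independent sets in 3-uniform hypergraphs

The *link* of a pair $i,j$ is the set of vertices $k$ with $\{i,j,k\}\in E$. Chlamtac observed that when the rounding of [16] is tight, the vectors in each link are clustered. He then bounded the Gaussian projections of such clusters.

We use the same observation more directly. Suppose that all $\theta_i$ vanish and all inner products $w_i\cdot w_j$ are nonnegative. Then (1) forces $w_k=-w_{ij}$ for every $k$ in the link of $i,j$. It also shows that three equal vectors cannot form a hyperedge. So every link is an independent set, and large independent sets are easy to find in a hypergraph with this property.

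To make the inner products nearly nonnegative, we use the Erdős–Szekeres argument [11] in its familiar algorithmic form (see [6, 21]).

**Lemma 3.** *Let $s\ge1$ be an integer. In a graph with $m\ge 1$ vertices and no clique of size $s+1$, one can find an independent set of size at least $\frac12m^{1/s}$ in polynomial time.*

*Proof.* If $s=1$, there are no edges. Let $s>1$. If some vertex has at least $m^{1-1/s}$ neighbors, apply induction to its neighborhood, which has no clique of size $s$. Otherwise, any maximal independent set has size at least $m/(m^{1-1/s}+1)\ge\frac12m^{1/s}$. □

> **Link-Round$(H)$**
>
> 1. Solve MAX-IS$_3(H)$, and let $W=\{i:\theta_i\ge-\frac1{70}\}$.
> 2. Join $i,j\in W$ if $w_i\cdot w_j<-\frac1{15}$. Apply Lemma 3 to this graph with $s=15$, obtaining a set $T$.
> 3. In the hypergraph $H[T]$ induced on $T$, output the largest among a maximal independent set $I$ and the links of all pairs.

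**Theorem 4.** *Let $H$ be a 3-uniform hypergraph on $n$ vertices such that MAX-IS$_3(H)$ has value at least $(\frac12-\frac1{200})n$. Then Link-Round finds an independent set of size $\Omega(n^{1/45})$ in polynomial time.*

**Corollary 5.** *Given a 3-uniform hypergraph on $n$ vertices with an independent set of size at least $(\frac12-\frac1{200})n$, one can find an independent set of size $\Omega(n^{1/45})$ in polynomial time.*

These imply Theorem 9 and Corollary 10 of [7], with $\varepsilon=\frac1{200}$.

*Proof of Theorem 4.* By hypothesis,

$$-\tfrac n{100}\le\sum_i\theta_i\le|W|-\tfrac1{70}(n-|W|),$$

so $|W|\ge\frac3{710}n$. The graph in step 2 has no clique of size 16, since the vectors of such a clique would have a sum of squared length less than $16-16\cdot15\cdot\frac1{15}=0$. Hence $|T|=\Omega(n^{1/15})$.

For every hyperedge $\{i,j,k\}\subseteq T$, identity (1) gives

$$\tfrac12\|w_{ij}+w_k\|^2+(w_i\cdot w_j+w_j\cdot w_k+w_k\cdot w_i)\le\tfrac3{70}.\tag{4}$$

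All inner products within $T$ are at least $-\frac1{15}$, so $\|w_{ij}+w_k\|^2\le6(\frac1{15}+\frac1{70})$. By the triangle inequality, any two vertices $k,k'$ in the same link of $H[T]$ satisfy

$$w_k\cdot w_{k'}=1-\tfrac12\|w_k-w_{k'}\|^2\ge1-12\left(\tfrac1{15}+\tfrac1{70}\right)=\tfrac2{70}.$$

A hyperedge inside a link would therefore violate (4). Thus every link of $H[T]$ is independent, and so is the output.

Let $M$ be the size of the output. By maximality, each vertex of $T\setminus I$ lies in the link of a pair from $I$. Hence $|T|\le M+\binom M2M\le M^3$, and $M=\Omega(n^{1/45})$. □

## 4 Coloring 3-colorable graphs

Our algorithm repeats the local-maximum selection of [9] until no vertex is left. Write $\Gamma(i)$ for the set of neighbors of $i$.

> **Max-Color$(G,\{u_i\})$**
>
> Start with $U=V$. While $U\neq\emptyset$:
>
> - Draw a fresh standard Gaussian vector $\zeta$.
> - Give one new color to all $i\in U$ such that $\zeta\cdot u_i>\zeta\cdot u_j$ for every $j\in\Gamma(i)\cap U$. Remove these vertices from $U$.

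Adjacent vertices are never selected together, so the coloring is proper. Almost surely each round selects a vertex of largest projection, so there are at most $n$ rounds.

**Theorem 6.** *Let $0<\tau\le1$. Let $G$ be a graph with $n\ge2$ vertices and maximum degree at most $n^\tau$, and let $\{u_i\}$ be a strict vector 3-coloring of $G$. With probability at least $1-1/n$, Max-Color uses*

$$O\big(n^{\tau/(2+3\tau)}\log^3n\big)$$

*colors. In that case its largest color class is an independent set of size $\Omega(n^{1-\tau/(2+3\tau)}/\log^3n)$.*

Taking $\tau=1$ removes the degree restriction and gives Theorem 17 of [7].

**Corollary 7.** *There is a randomized polynomial-time algorithm that, with probability at least $1-1/n$, colors any $n$-vertex 3-colorable graph with $O(n^{1/5}\log^3n)$ colors, and hence with $O(n^{0.2072})$ colors.*

*Remark 8.* Theorem 15 and Corollary 16 of [7] give degree-dependent guarantees for a particular rounding procedure. Theorem 6 gives larger independent sets, by a different procedure. For the degree bound $n^\tau$ with $\frac6{11}<\tau\le1$, the size guaranteed in [7] is $n^{1-\tau/(3+3c)}$ up to logarithmic factors. Here $c<\frac12$, and the case $\alpha=0$ of condition (19) in [7] requires

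$$\tfrac{11}6+\tfrac c2-\sqrt c-\tfrac{1+c}\tau>0 .$$

If $c\ge\tau-\frac13$, then $c>\frac15$, and the left side is less than $\frac{11}6-\frac13-\frac95<0$. So $c<\tau-\frac13$, which means $\frac\tau{2+3\tau}<\frac\tau{3+3c}$.

### 4.1 Overview of the analysis

Fix a vertex $i$ with at least one neighbor in a set $U$, and put

$$a=\zeta\cdot u_i,\qquad f=\max_{j\in\Gamma(i)\cap U}\ \zeta\cdot\big(u_j+\tfrac12u_i\big).\tag{5}$$

By (2), the vectors $u_j+\frac12u_i$ are orthogonal to $u_i$ and have squared length $\frac34$. Thus $a$ is a standard normal variable independent of $f$. The largest projection of a neighbor is $f-\frac12a$.

As a thought experiment, take $\tau=1$ and suppose that $f$ is normal with mean $\mu>0$ and variance $\sigma^2$. Three quantities then matter.

- The vertex $i$ is selected when $f-\frac32a<0$. This variable has variance $\frac94+\sigma^2$.
- No neighbor has projection above $-a$ when $f+\frac12a\le0$. This variable has variance $\frac14+\sigma^2$.
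- Since $f$ is a maximum of at most $n$ normal variables of variance $\frac34$, we must have $\frac34-\sigma^2\ge\mu^2/(2\ln n)$.

They are linked by the identity

$$\tfrac94+\sigma^2=3\left(\tfrac14+\sigma^2\right)+2\left(\tfrac34-\sigma^2\right),\tag{6}$$

and the exponent $\frac15$ comes from $5=3+2$. If $i$ is selected with probability well below $n^{-1/5}$, then the left side of (6) is at most $5\mu^2/(2\ln n)$. Hence $\frac14+\sigma^2\le\mu^2/(2\ln n)$, and the second event has probability below $1/n$.

This cannot hold for every $i\in U$. Indeed, with probability $\frac12$ the projection of largest absolute value is negative, and then the second event occurs at that vertex. So some vertex is selected often. Lemma 9 below justifies treating $f$ as normal, and a small margin in the second event bounds the number of rounds.

### 4.2 Analysis of the algorithm

Set

$$L=\sqrt{2\ln(8n)},\qquad t=L\sqrt{\frac{\tau}{2+3\tau}},\qquad\delta=\frac{e^{-t^2/2}}{2\pi(1+t)^2},\qquad\eta=\frac1{2L}.$$

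Then $1/\delta=O(n^{\tau/(2+3\tau)}\log n)$, and

$$\frac1{t^2}=\frac3{L^2}+\frac2{\tau L^2}.\tag{7}$$

Call a vertex $i\in U$ *slow in $U$* if

$$\Pr\big[\zeta\cdot u_i>\zeta\cdot u_j\ \text{ for all }j\in\Gamma(i)\cap U\big]<\delta.$$

A slow vertex has a neighbor in $U$. In the notation of (5), it satisfies $\Pr[f<\frac32a]<\delta$.

**Lemma 9.** *If $i$ is slow in $U$, then there are $\mu>0$ and $\sigma\ge0$ with $\frac94+\sigma^2=\mu^2/t^2$ such that $f$ dominates $\mu+\sigma b$, where $b$ is a standard normal variable.*

*Proof.* Let $F(z)=\Pr[f\le z]$, and let

$$R=\{(p,q)\in\mathbb R^2:\Phi(q)\le F(\tfrac32p)\}.$$

This set is convex by Corollary 2. It is closed under increasing $p$ and under decreasing $q$, and it contains $(p,0)$ for large $p$.

If $R$ contained a point with $p^2+q^2\le t^2$, then independence and (3) would give

$$\Pr[f<\tfrac32a]\ge\Pr[a>p]\,F(\tfrac32p)\ge N(p)\,\Phi(q)\ge N(|p|)\,N(|q|)\ge\delta .$$

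So $R$ is disjoint from the disc of radius $t$ about the origin, and a line separates them. That is, there are $\alpha,\beta$ with $\alpha^2+\beta^2=1$ such that

$$\alpha p-\beta q\ge t\qquad\text{for all }(p,q)\in R.$$

The closure properties of $R$ force $\alpha,\beta\ge0$, and the points $(p,0)$ force $\alpha>0$.

Put $\mu=\frac{3t}{2\alpha}$ and $\sigma=\frac{3\beta}{2\alpha}$. Then $\frac94+\sigma^2=\frac9{4\alpha^2}=\mu^2/t^2$, and $\frac32p\ge\mu+\sigma q$ on $R$.

Consider any $z$ with $F(z)>0$, and let $q=\Phi^{-1}(F(z))$, which is finite because $F(z)<1$. The point $(\frac23z,q)$ lies in $R$, so $z\ge\mu+\sigma q$. Therefore $\Pr[\mu+\sigma b\le z]\ge\Pr[b\le q]=F(z)$. When $F(z)=0$ this inequality is trivial. □

**Lemma 10.** *If $i$ is slow in $U$, then with probability at least $1-\frac e{4n}$ it has a neighbor $j\in U$ with $|\zeta\cdot u_j|>|\zeta\cdot u_i|+\eta$.*

*Proof.* Take $\mu,\sigma$ from Lemma 9, with $b$ independent of $a$. The variable $f$ is a maximum of at most $n^\tau\le e^{\tau L^2/2}$ centered normal variables of variance $\frac34$. Bounding the maximum of their exponentials by the sum, we get, for every $\lambda>0$,

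$$e^{\lambda\mu+\lambda^2\sigma^2/2}\le\mathbb E\,e^{\lambda f}\le e^{\tau L^2/2+3\lambda^2/8}.$$

The choice $\lambda=\tau L^2/\mu$ yields $\frac34-\sigma^2\ge\mu^2/(\tau L^2)$. By (6) and (7),

$$3\left(\tfrac14+\sigma^2\right)\le\frac{\mu^2}{t^2}-\frac{2\mu^2}{\tau L^2}=\frac{3\mu^2}{L^2}.$$

So $s=\sqrt{\frac14+\sigma^2}$ satisfies $\frac12\le s\le\mu/L$. Using domination again, and then (3),

$$\Pr[f+\tfrac12a\le\eta]\le\Pr[\mu+\sigma b+\tfrac12a\le\eta]=N\Big(\frac{\mu-\eta}s\Big)\le N\Big(L-\frac1L\Big)\le e^{1-L^2/2}=\frac e{8n}.$$

Let $B$ be the event that $i$ has no neighbor of the required kind. If $B$ holds and $a\le0$, then $f-\frac12a\le-a+\eta$, that is, $f+\frac12a\le\eta$. Since $B$ is invariant under $\zeta\mapsto-\zeta$, we have $\Pr[B]=2\Pr[B,\ a\le0]\le\frac e{4n}$. □

Define $U_0=V$, and let $U_{l+1}$ be the set of vertices that are slow in $U_l$. These nested sets depend only on $G$ and $\{u_i\}$, and the algorithm does not compute them. Let $m=\lceil2L^2\rceil$.

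**Lemma 11.** *The set $U_m$ is empty.*

*Proof.* Let $d(i)$ be the largest $l\le m$ with $i\in U_l$. If $d(i)\ge1$, then $i$ is slow in $U_{d(i)-1}$. By Lemma 10, (3) and a union bound, the following two statements both hold with probability at least $1-\frac e4-2ne^{-L^2/2}=1-\frac{e+1}4>0$.

1. Every $i$ with $d(i)\ge1$ has a neighbor $j$ with $d(j)\ge d(i)-1$ and $|\zeta\cdot u_j|>|\zeta\cdot u_i|+\eta$.
2. Every $i$ has $|\zeta\cdot u_i|\le L$.

Fix such a $\zeta$. Starting from a vertex of $U_m$, we could apply the first statement $m$ times. We would reach a vertex whose projection exceeds $m\eta\ge L$ in absolute value, contradicting the second statement. □

*Proof of Theorem 6.* Draw the Gaussian vectors in advance, and group them into phases $0,\dots,m-1$ of $\lceil2\delta^{-1}\ln n\rceil$ rounds each. By Lemma 11, each vertex $i$ lies in $U_l\setminus U_{l+1}$ for exactly one $l<m$. Since $i$ is not slow in $U_l$, with probability at least $1-n^{-2}$ some vector of phase $l$ gives $i$ a larger projection than all its neighbors in $U_l$. With probability at least $1-1/n$, this happens for every vertex.

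In that case, we claim that at the start of phase $l$ all uncolored vertices lie in $U_l$. This is clear for $l=0$. If it holds for $l$, then throughout phase $l$ the uncolored neighbors of any vertex lie in $U_l$. So every vertex of $U_l\setminus U_{l+1}$ is colored by the end of the phase, and the claim holds for $l+1$.

As $U_m$ is empty, the number of colors is at most

$$m\lceil2\delta^{-1}\ln n\rceil=O\big(n^{\tau/(2+3\tau)}\log^3n\big).\qquad\square$$

## References

[1] E. Anand. *Coloring 3-colorable graphs with $O(n^{4/23})$ colors via a Gaussian-cover recursion.* arXiv:2610.01071, 2026.

[2] S. Arora, E. Chlamtac, and M. Charikar. *New approximation guarantee for chromatic number.* In Proceedings of the 38th ACM STOC, pp. 215–224, 2006.

[3] N. Bansal, N. Huang, and E. Lee. *Improved SDP-based algorithm for coloring 3-colorable graphs.* arXiv:2602.05904, 2026.

[4] A. Blum. *New approximation algorithms for graph coloring.* Journal of the ACM, 41(3):470–516, 1994.

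[5] A. Blum and D. Karger. *An $\tilde O(n^{3/14})$-coloring algorithm for 3-colorable graphs.* Information Processing Letters, 61(1):49–53, 1997.

[6] R. Boppana and M. M. Halldórsson. *Approximating maximum independent sets by excluding subgraphs.* BIT, 32(2):180–196, 1992.

[7] E. Chlamtac. *Approximation algorithms using hierarchies of semidefinite programming relaxations.* In Proceedings of the 48th IEEE FOCS, pp. 691–701, 2007.

[8] E. Chlamtac and G. Singh. *Improved approximation guarantees through higher levels of SDP hierarchies.* In Proceedings of APPROX-RANDOM, pp. 49–62, 2008.

[9] K. Deguchi, K. Kawarabayashi, H. Yoneda, and M. Yoneda. *An $O(n^{0.1537})$-coloring algorithm for 3-colorable graphs.* arXiv:2610.35859, 2026.

[10] A. Ehrhard. *Symétrisation dans l'espace de Gauss.* Mathematica Scandinavica, 53:281–301, 1983.

[11] P. Erdős and G. Szekeres. *A combinatorial problem in geometry.* Compositio Mathematica, 2:463–470, 1935.

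[12] M. Goemans and D. Williamson. *Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.* Journal of the ACM, 42(6):1115–1145, 1995.

[13] D. Karger, R. Motwani, and M. Sudan. *Approximate graph coloring by semidefinite programming.* Journal of the ACM, 45(2):246–265, 1998.

[14] K. Kawarabayashi and M. Thorup. *Coloring 3-colorable graphs with less than $n^{1/5}$ colors.* Journal of the ACM, 64(1), Article 4, 2017.

[15] K. Kawarabayashi, M. Thorup, and H. Yoneda. *Better coloring of 3-colorable graphs.* In Proceedings of the 56th ACM STOC, 2024. arXiv:2406.00357.

[16] M. Krivelevich, R. Nathaniel, and B. Sudakov. *Approximating coloring and maximum independent sets in 3-uniform hypergraphs.* Journal of Algorithms, 41(1):99–113, 2001.

[17] J. B. Lasserre. *An explicit exact SDP relaxation for nonlinear 0-1 programs.* Lecture Notes in Computer Science, vol. 2081, pp. 293–303, 2001.

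[18] K. Makarychev and Y. Makarychev. *Sharper Gaussian covers in the Bansal–Huang–Lee coloring framework.* arXiv:2609.40136, 2026.

[19] I. Narang and Y. Tang. *Improved SDP coloring of 3-colorable graphs from recursive Gaussian certificates.* arXiv:2609.33684, 2026.

[20] G. Paouris and P. Valettas. *A Gaussian small deviation inequality for convex functions.* Annals of Probability, 46(3):1441–1454, 2018.

[21] A. Wigderson. *Improving the performance guarantee for approximate graph coloring.* Journal of the ACM, 30(4):729–735, 1983.
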